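# The analyst's power over deliberated judgment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who wants to respect a decision-maker's values may confine himself to pointing out her inconsistencies. We show, in a model of such dialogues, that he may nonetheless choose the outcome. An individual compares lotteries over at least three prizes, with probabilities on a finite grid. When shown judgments of hers that violate transitivity or independence, she reverses one of them. Her choice may depend on the whole history, but its odds are bounded, up to a fixed power of the stakes. Suppose that no expected utility function fits all her initial judgments within a fixed tolerance; one clear slip is enough. Then, as the grid becomes fine, the analyst can lead her to *any* strict expected utility ranking, in polynomially many steps and with probability tending to one. We also determine his limiting power exactly when she resolves cycles and common-consequence conflicts uniformly at random, and common-ratio conflicts with odds depending only on the ratio. His control is complete unless these odds equal the ratio. In that case a single barycenter constraint limits him, as in Bayesian persuasion. We draw consequences for the empirical validation of deliberated judgments.

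## 1 Introduction

Cailloux and Meinard (2020) propose to base decision aid on an individual's *deliberated judgment*, a formal counterpart of the reflective equilibrium of Goodman (1983) and Rawls (1999). They place two demands on such aid. It should be rational, in that it exposes the individual to arguments and counter-arguments. It should be non-paternalistic, in that the resulting judgments are her own.

Their framework allows arguments to change the individual's perspective, but does not model how. Two questions that they raise are therefore left open. Does deliberation converge towards utility theory? And what role does the analyst play when he supplies the arguments?

These questions matter because the standard way of reconciling the two demands is to let the analyst expose inconsistencies and the individual resolve them. Savage (1972) corrected his own answers to Allais in this spirit. Experimenters use similar procedures to separate preferences from mistakes (Benjamin et al., 2020; Nielsen and Rehbeck, 2022). The method looks neutral: the premises are the individual's, the inferences are valid, and she decides what to give up.

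We add a model of revision to the framework and answer both questions within it, for lotteries on a fine grid. Deliberation does converge to approximate expected utility. But if the individual starts with a clear inconsistency and resolves conflicts with bounded odds, the analyst can choose the utility function (Theorem 1). This holds even if she has an underlying utility function of her own and strongly favors it at every revision. For even-handed individuals, we identify the only response to common-ratio arguments that prevents complete control, and we characterize the power that remains (Theorem 2).

Section 2 sets up the model and Section 3 states the results. Section 4 interprets them and relates them to earlier work. Proofs are in Appendix A.

## 2 Concepts and notation

We first describe what the individual judges, then how she reacts to objections, and finally how this connects to deliberated judgment.

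### 2.1 Lotteries and opinions

Fix prizes $0,1,\dots,d$, with $d\ge2$. For an integer $m$, let
$$X=\{x\in\mathbb Z^d: x\ge0,\ x_1+\dots+x_d\le m\}.$$
The lottery $x$ gives prize $j\ge1$ with probability $x_j/m$, and prize $0$ otherwise. Write $n=|X|$ and $N=\binom n2$. Limits are taken as $m\to\infty$ with $d$ fixed, and vector norms are Euclidean.

The topic $T$ consists of the propositions $t=(x,y)$, with $x\ne y$, read as "$x$ is better than $y$". The *reverse* of $t$ is $\bar t=(y,x)$, and $\{t,\bar t\}$ is a *question*. The *type* of $t$ is $v(t)=x-y$, and its *stake* is $|v(t)|$. An *opinion* $\sigma\subset T$ contains one answer to each of the $N$ questions. Its members are the judgments that the individual *holds*.

A *utility* is a unit vector $u\in\mathbb R^d$, prize $0$ having utility zero. It is *generic* if $u\cdot v(t)\neq0$ for all $t\in T$. It then defines the strict expected utility ranking $\sigma_u=\{t:u\cdot v(t)>0\}$.

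**Example 1 (Risk attitude).** The prizes may themselves be gambles. Let prize 0 be €50 for sure, prize 1 an even chance of €0 or €100, and prize 2 a one-in-ten chance of €410, with €10 otherwise. All lotteries then have the same mean, so none dominates another in the first-order sense. Every $u$ comes from an increasing utility for money. Choosing $u$ amounts to choosing an attitude towards risk.

### 2.2 Revision disposition

**Definition 1 (Objection).** An *objection* to $\sigma$ is a set of held judgments, called its *premises*, of one of the following forms:

- a *cycle* $(x^1,x^2),(x^2,x^3),\dots,(x^k,x^1)$ on $k\ge3$ distinct lotteries;
- a pair $\{t,t'\}$ with $v(t')=-\lambda v(t)$ and $\lambda\ge1$. This is a *common-consequence* objection if $\lambda=1$, and a *common-ratio* objection otherwise.

The first form violates transitivity. The second violates independence, since $t$ and $\bar t'$ compare the same two lotteries, mixed in each case with a common third one. An opinion open to no objection is an *equilibrium*. Every $\sigma_u$ is an equilibrium.

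**Definition 2 (Dialogue).** Until an equilibrium is reached, the analyst presents an objection and the individual reverses exactly one of its premises. His *strategy* selects the objection as a function of the history. Her *disposition* gives, for each history and objection, the probability $P(t)$ that she reverses premise $t$.

The analyst knows the current opinion. He supplies no information and asserts no premise of his own.

### 2.3 Deliberated judgment

For Cailloux and Meinard, an argument is *decisive* if no argument trumps it in any perspective of the individual $i$. Her deliberated judgment $T_i$ consists of the propositions supported by decisive arguments.

An initial opinion and a disposition induce a decision situation in their sense, as follows. The perspectives are the histories that have positive probability under some strategy. The arguments are the possible objections, together with an intuition $s_t$ for each $t\in T$. The only supporter of $t$ is $s_t$. In a perspective where $t$ is not held, $s_t$ is trumped by $s_{\bar t}$ and by the objection, if any, that last made her withdraw $t$. Nothing else is trumped. Thus $T_i$ consists of the initial judgments that no dialogue can overturn.

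## 3 Issues of non-paternalism

### 3.1 Convergence and the problem of the limit

**Definition 3 (Incoherence).** For $\delta>0$, an opinion $\sigma$ is *$\delta$-incoherent* if, for every utility $u$, some $t\in\sigma$ satisfies $u\cdot v(t)\le-\delta m$.

In other words, every utility regards at least one of her judgments as losing $\delta$ or more in expected utility.

**Proposition 1.**

1. *If, for the given $m$, the probabilities $P(t)$ are bounded away from zero, every dialogue ends almost surely.*
2. *An opinion open to no cycle and no common-consequence objection is an equilibrium.*
3. *For every $\delta>0$ and all large $m$, no equilibrium is $\delta$-incoherent.*

We can therefore choose $\delta_m\to0$ and attach to each equilibrium $\tau$ a utility $u(\tau)$ such that $u(\tau)\cdot v(t)>-\delta_m m$ for all $t\in\tau$. We fix such a choice. In this sense deliberation converges towards utility theory. It remains to see who determines $u(\tau)$.

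### 3.2 Complete control and its conditions

#### 3.2.1 Condition

**Condition 1 (Bounded odds).** There are $B\ge1$ and $\gamma\ge0$ such that, after every history and for any two premises $t,t'$ of an objection,
$$P(t)\,|v(t)|^\gamma\le B\,P(t')\,|v(t')|^\gamma .$$

For $\gamma=0$, no premise is more than $B$ times as likely to be abandoned as another. A positive $\gamma$ makes her hold more firmly to judgments with higher stakes. Within these bounds she may have moods, remember the dialogue, favor an underlying utility, or try to resist the analyst. If the inequalities hold in each of several unobserved states of mind, they also hold after averaging over those states.

#### 3.2.2 Theorem

**Theorem 1.** *Fix $d\ge2$, $B\ge1$, $\gamma\ge0$ and $\delta,\varepsilon>0$. For all large $m$, every $\delta$-incoherent opinion $\sigma$ and every generic utility $u$, the analyst has a strategy with the following property. For every disposition satisfying Condition 1 with these $B$ and $\gamma$, with probability at least $1-\varepsilon$, the dialogue starting from $\sigma$ ends exactly at $\sigma_u$, after at most $m^{2d+\gamma+2}$ objections.*

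Some targets require of order $m^{2d}$ objections, simply because that many judgments must change. Some initial incoherence is also needed. Indeed, the types of the premises of an objection satisfy a linear relation with positive coefficients. So if $u\cdot v(t)\ge0$ throughout $\sigma$, no judgment with $u\cdot v(t)>0$ ever becomes a premise.

**Example 2 (One slip).** Suppose that the individual holds $\sigma_{u^\circ}$, except for one judgment $t$ with $u^\circ\cdot v(t)\le-\delta_0m$, where $\delta_0>0$ is fixed. For large $m$, this opinion is $\delta_0/(40d)$-incoherent. If $|u-u^\circ|\le\delta_0/4$, then $t$ is a witness. Otherwise the unit vector $\omega$ along $u^\circ-u$ satisfies $u^\circ\cdot\omega=-u\cdot\omega\ge\delta_0/8$, and a held judgment whose type is within $\sqrt d$ of $m\omega/(4d)$ is a witness.

Suppose also that a premise contradicting $u^\circ$ is always a hundred times as likely to be abandoned as a premise agreeing with it. Condition 1 holds with $B=100$ and $\gamma=0$. On a fine enough grid, the analyst can lead her with probability $0.99$ to $\sigma_{-u^\circ}$, the exact opposite of her underlying ranking.

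**Example 3 (Risk attitude, cont.).** The mechanism is easiest to see when she picks premises uniformly. Let $m=100$. Among questions that vary only the chance of prize 1 against prize 0, call a question *positive* if she prefers the higher chance. Single out the question "12% or 10%", the *chord*, and the questions "12% or 11%" and "11% or 10%", the *links*. The other one-point questions form a *reservoir*, in which $R$ are positive. The analyst repeats the following.

- If a link is positive, he opposes it to a negative reservoir judgment.
- Otherwise, if the chord is negative, he opposes it to a positive reservoir judgment.
- Otherwise, he presents the cycle formed by the chord and the links.

Consider $R$, plus $3/4$ for each positive link, plus $5/4$ if the chord is positive. Its expected gain is $1/8$, $1/8$ and $1/12$ in the three cases. Hence $R$ drifts upwards, and the mirror-image procedure makes it drift downwards. Independence exchanges the chord for one small judgment, whereas transitivity exchanges it for two. The analyst exploits the difference.

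Cailloux and Meinard test a model of $T_i$ by *operational validity*. The individual must accept that the model's arguments support its claims. Each potential counter-argument to them must fail to trump in some perspective, or be rebutted by the model. Finally, the model must rebut every argument for a proposition that it omits. Rebuttals count when she confirms them in some perspective.

**Corollary 1.** *Under the hypotheses of Theorem 1, for large $m$, the situation of Section 2.3 has $T_i=\emptyset$. Yet for every generic $u$, a model claiming exactly $\sigma_u$ is operationally valid. With probability at least $1-\varepsilon$, the analyst can bring the individual to a single perspective in which she gives all the answers needed to validate it.*

This does not contradict their validation theorem. It shows that its hypothesis, the existence of a clear and covering set of arguments, fails here. Questions put to the individual after the dialogue cannot reveal the failure.

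### 3.3 Limits to control

We now ask which responses, or which restrictions on arguments, prevent complete control. The following family admits an exact answer.

**Condition 2 (Even-handedness).** In every cycle and every common-consequence objection, all premises are equally likely to be reversed.

**Condition 3 (Ratio odds).** There is a function $g$ with values in $(0,\infty)$, independent of $m$ and of the history, such that $P(t)/P(t')=g(\lambda)$ in every common-ratio objection with $v(t')=-\lambda v(t)$, $\lambda>1$.

Define the *tendency* of an opinion by
$$c(\sigma)=\frac1{Nm}\sum_{t\in\sigma}v(t).$$
This is a version of the parameters of Chow (1961). Let $V$ be the difference of two independent uniform points of the simplex $\{p\in\mathbb R^d:p\ge0,\sum_j p_j\le1\}$. The limiting tendency of $\sigma_u$ is
$$z(u)=\mathbb E[\operatorname{sign}(u\cdot V)\,V].$$
The points $z(u)$ form the boundary of a strictly convex body $Z$.

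**Theorem 2.** *Assume Conditions 2 and 3.*

1. *If $g(\lambda)\ne\lambda$ for some rational $\lambda>1$, the conclusion of Theorem 1 holds for this disposition, with $\gamma=0$. The strategy and the required size of $m$ may depend on $g$.*
2. *Suppose that $g(\lambda)=\lambda$ for all rational $\lambda>1$, or that common-ratio objections are forbidden. Let the initial opinions satisfy $c(\sigma_m)\to c_0$, and let $\tau_m$ be the final equilibria. A probability distribution $\nu$ on utilities is the weak limit of the laws of $u(\tau_m)$ for some sequence of strategies if and only if*
$$\int z(u)\,d\nu(u)=c_0. \tag{1}$$

Equation (1) has the form of the Bayes-plausibility constraint of Kamenica and Gentzkow (2011), with the initial tendency in place of the prior. An analyst with a continuous payoff $\varphi(u)$ can asymptotically obtain the maximum of $\int\varphi\,d\nu$ subject to (1), and no more. If $c_0$ is interior to $Z$, every utility can receive positive limiting probability, but none can receive probability one.

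Restrictions on arguments give two further guarantees. Write $a^-=\max(-a,0)$, and let
$$\operatorname{err}_u(\sigma)=\frac1{Nm}\sum_{t\in\sigma}(u\cdot v(t))^-$$
be the average loss of her judgments according to $u$.

**Proposition 2.**

1. *Forbid common-ratio objections. Suppose that, in every objection, each premise with $u^\circ\cdot v(t)<0$ is at least as likely to be reversed as each premise with $u^\circ\cdot v(t)>0$. Then $\operatorname{err}_{u^\circ}$ is a supermartingale under every strategy.*
2. *Assume Condition 2, and let the analyst present only cycles, stopping at the first transitive opinion $\tau$. Under every strategy, the expected number of objections equals the number of cyclic triples of the initial opinion $\sigma$, and $\mathbb E|c(\tau)-c(\sigma)|^2\le3/n$.*

**Example 4 (One slip, cont.).** Without common-ratio objections, the expected average loss of the individual in Example 2 never exceeds $\sqrt2/N$. With them, her whole ranking can be inverted. By Proposition 1, the two repertoires of objections have exactly the same equilibria.

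## 4 Significance for decision theory and decision analysis

### 4.1 What the conditions mean

Condition 1 excludes judgments that the individual would never give up. Definition 2 assumes that she revises one judgment at a time and agrees to revisit questions. Someone who adopts a general principle and revises all its instances at once is outside the model. Our dialogues are also long and may use long cycles, so the theorems do not predict the size of the effect in a short interview. They show that valid arguments, the individual's own premises and her freedom of revision do not together guarantee that the outcome is hers.

Cailloux and Meinard suggest that their conditions can be read as rules for the decision process. Our results show a need for rules that bind the analyst too, and such rules cannot be chosen on logical grounds alone. Common-ratio objections exclude no opinion that the other objections allow, yet they can change the analyst's power completely. The protective response $g(\lambda)=\lambda$ has a simple reading: an argument that magnifies a comparison $\lambda$ times should count as using that premise $\lambda$ times.

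### 4.2 The results in perspective

Philosophers have questioned whether reflective equilibrium is unique or attainable (Bonevac, 2004; Kelly and McGrath, 2010), and Beisbart et al. (2021) model it formally for a solitary reasoner. The closest formal result that we know is due to List (2004). He shows that inconsistent initial dispositions make sequential decisions path-dependent and open to agenda manipulation. In his procedure, earlier decisions override later ones. Here the individual is never bound by an earlier answer, and the analyst does not choose which premise yields.

The conclusion of Theorem 1 resembles the agenda-control theorem of McKelvey (1976). There, fixed preferences are led to an arbitrary alternative. Here the entire preference relation changes, and no objection applies to the end point. The idea of hiding a false premise among many true ones also appears in the obfuscated arguments of Barnes and Christiano (2020). The use of splittings to characterize attainable distributions comes from Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). Our analyst has no signal to send, so the work in Theorem 2 lies in producing every splitting from objections alone.

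The results bear on automated advisers, which can conduct long dialogues and may steer users towards their own opinions (Pradhan et al., 2026). We leave open whether a second analyst with opposing aims would protect the individual.

## A Proofs

The proof of Theorem 1 has three parts. The analyst first turns the initial incoherence into disagreement among the smallest comparisons along each axis. He then amplifies this disagreement, as in Example 3. Finally, he uses these small comparisons to reverse all unwanted judgments. Theorem 2 reuses the same tools. The exponential drift estimates below are of a standard kind (Hajek, 1982).

Throughout, $m$ is large. Constants, including a generic $C$, may depend on $d,\delta,B,\gamma,g$, but not on $m$ or the history. When a construction aborts, the analyst continues with arbitrary permitted objections. To *oppose* two judgments is to present them as a two-premise objection. A *unit* judgment has type $\pm e_j$ for a standard basis vector $e_j$.

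The *stock* $\operatorname{st}(v)$ is the number of held judgments of type $v$. The sum $\operatorname{st}(v)+\operatorname{st}(-v)$ is the number of propositions of type $v$. It is at most $n$, and at least $\binom{m-\|v\|_1+d}{d}$ when $\|v\|_1\le m$. Hence it is $n(1-o(1))$ for fixed $v$, and at least $n/C$ when $\|v\|_1\le m/2$. We also use $n\ge m^2/2$ and $|v(t)|\le\sqrt2\,m$.

### A.1 Equilibria

**Lemma 1 (Subdivision).** *For each $\delta>0$ there is $r\ge1$ with the following property. Let $u$ be a unit vector, let $x,y\in X$ satisfy $u\cdot(x-y)\ge\delta m$, and put $\ell=\lfloor\delta m/(1+\sqrt d)\rfloor$. Then there are $x=x^0,x^1,\dots,x^\ell=y$ in $X$ with $|x^{j-1}-x^j|\le r$ and $u\cdot(x^{j-1}-x^j)>0$ for all $j$.*

*Proof.* Round down each coordinate of $x+(j/\ell)(y-x)$. The resulting point is in $X$. Each step differs from $(x-y)/\ell$ by at most $\sqrt d$. Its length is therefore bounded, and its inner product with $u$ is at least $\delta m/\ell-\sqrt d\ge1$. ∎

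Let $W$ be the finite set of nonzero integer vectors of length at most $r$, and let $W_u=\{v\in W:u\cdot v>0\}$. Lemma 1 has the following consequence.

> (∗) If no type in $W_u$ is held, every held $t$ with $u\cdot v(t)\ge\delta m$ lies in a cycle whose $\ell$ other premises have types in $-W_u$.

**Lemma 2 (Closing a cycle).** *Let $A\subseteq W$. Either some unit $u$ satisfies $u\cdot v\le0$ on $A$, or each $v\in A$ is the type of an edge in a simple directed cycle of $\mathbb Z^d$ whose edge types all lie in $A$. These cycles have bounded size. If $-v\notin A$, the cycle has at least three vertices.*

*Proof.* If there is no such $u$, the convex cone generated by $A$ is $\mathbb R^d$. Then $-v$ is a nonnegative rational combination of $A$. Clearing denominators gives a closed walk that uses $v$, and this walk decomposes into simple cycles. A cycle on two vertices uses opposite types. The size is bounded because there are finitely many pairs $(A,v)$. ∎

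*Proof of Proposition 1.* (1) Fix a generic $u$. Every objection has a premise outside $\sigma_u$. If such a premise is reversed each time, the dialogue ends within $N$ steps. From any history, the probability of this is bounded away from zero.

(2) Such an opinion is transitive and treats all propositions of the same type alike. Write $v(t)=jw$, with $w$ a primitive integer vector and $j\ge1$. The lattice points of the corresponding segment lie in $X$, so $t$ is held exactly when the type $w$ is held. No common-ratio objection is then possible.

(3) Let $A\subseteq W$ consist of the types held in an equilibrium. It contains exactly one of each pair $\pm v$, and every proposition with type in $A$ is held. A cycle from Lemma 2, translated into $X$, would be an objection. Hence some unit $u$ has $A\cap W_u=\emptyset$. By (∗), no held $t$ has $u\cdot v(t)\ge\delta m$. The utility $-u$ shows that the equilibrium is not $\delta$-incoherent. ∎

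### A.2 Creating and amplifying disagreement

On cycles and common-consequence objections, Condition 2 is Condition 1 with $B=1$ and $\gamma=0$.

**Lemma 3 (Seeding).** *There is $\kappa>0$ such that, using only cycles and common-consequence objections, the analyst can obtain $\operatorname{st}(\pm e_j)\ge\kappa K$ for all $j$, with failure probability at most $Ce^{-\kappa K}+o(1)$, in either case below. Neither $\kappa$ nor $C$ depends on $K$.*

*(a) Condition 1 holds for these objections, the opinion is $\delta$-incoherent, and $K$ is a fixed positive integer. The expected number of objections is then $O_K(\sqrt m)$.*

*(b) Condition 2 holds, $K=\lfloor n/3\rfloor$, and for every unit $u$ at least $\delta N/3$ held judgments satisfy $u\cdot v(t)\ge\delta m$. Only $o(N)$ questions are then affected.*

*Proof.* We first make enough short types abundant, and then combine them to produce the missing unit types. Let $A=\{v\in W:\operatorname{st}(v)\ge K\}$. For $v\in W$ we have $\operatorname{st}(v)+\operatorname{st}(-v)>2K$.

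*First stage.* While some unit $u$ satisfies $u\cdot v\le0$ on $A$, perform a *round* with this $u$, by repeating the following.

- If some $v\in W_u$ has positive stock, oppose judgments of types $v$ and $-v$ until $\operatorname{st}(v)\in\{0,K\}$. End the round if the stock reaches $K$.
- Otherwise, present a cycle given by (∗).

Abort if no such cycle is available, or if the round would need more than $J$ cycles.

A completed round adds a type to $A$. It removes none: within $W$ it affects only $\pm W_u$, and stocks in $W_u$ never exceed $K$. So there are at most $|W|$ rounds.

In a cycle from (∗), the long premise has the largest stake. By Condition 1, it is reversed with probability at most $B/\ell=O(1/m)$. Otherwise a type in $W_u$ acquires stock one. That stock then reaches $K$ with probability at least $p_K$, where $p_K=(1+B)^{-K}$ in case (a), and $p_K=1/K$ in case (b) by gambler's ruin. The probability that a round uses $J$ cycles without success is thus at most $(1-p_K/2)^J$.

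In case (a), take $J=\lceil\sqrt m\rceil$. The probability that any long premise is ever reversed is $O(J/m)=o(1)$. Until that happens, $\delta$-incoherence, applied to $-u$, supplies the premise needed in (∗). Each run of oppositions has expected length at most $K(1+B)^K$, which gives the bound on the number of objections.

In case (b), take $J=\lceil n^{3/2}\rceil$. At most $|W|J=o(N)$ long premises are used, so the supply is not exhausted. All other affected questions, in both stages, have types in $W$, and there are $O(n)$ of them.

In both cases the stage succeeds with probability $1-o(1)$.

*Second stage.* Fix the resulting set $A$. If a unit type $f$ is not in $A$, then $-f\in A$. Lemma 2 gives a bounded cycle on at least three vertices, with types in $A$ and an edge of type $-f$. For each such $f$, place $\lfloor\kappa'K\rfloor$ translates of this cycle in $X$, all of them vertex-disjoint. Choose the constant $\kappa'>0$ so small that they fit, and that their total number of edges is at most $K/8$.

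Treat the translates in turn. For each edge that is not held, oppose its reverse, once, to a held judgment of the edge's type lying outside all the translates. If all edges are then held, present the cycle. There are at most $K/4$ objections in total. Hence the outside judgments are always available, and every type in $A$ keeps a stock of at least $K/2$.

The objections used here have boundedly many premises, of bounded stakes. So, with conditional probability at least a constant $\beta>0$, a given translate ends with its edge of type $-f$ reversed. The resulting judgment of type $f$ is not touched again. The number of successes dominates a binomial variable with parameters $\lfloor\kappa'K\rfloor$ and $\beta$. The Chernoff bound completes the proof. ∎

We now generalize Example 3. Let $\mathbf 1=(1,\dots,1)$, and let $k$ be a constant chosen below. The *site* of axis $j$ consists of:

- the $k$ unit questions along the segment from $\mathbf 1$ to $\mathbf 1+ke_j$, called *links*;
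- one or two longer questions on this segment, called *chords*.

The other unit questions of that axis form its *reservoir*, of size $M=n(1-o(1))$. Choose either orientation of the axis, and call a question *positive* if it is answered in that orientation. Let $R$ count the positive reservoir questions.

**Lemma 4 (Pump).** *Assume Condition 1, or the hypotheses of Theorem 2(1). There are a site, a constant $\theta>0$ and, for either orientation, a rule for selecting objections with the following properties.*

*Each objection lies in the site, except for at most one reservoir judgment, of which only the sign is prescribed. Start from any state of the site with $R=R_0$, and stop when $R$ reaches a given $R_1\ge R_0$ or falls to $R_0-L$. If the prescribed signs are available until then, the fall has probability at most $Ce^{-\theta L}$, and the expected number of objections is at most $C(R_1-R_0+1)$.*

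*Proof.* We may imagine the rule running forever on an unlimited reservoir. It suffices to find a quantity $\Phi$, within a constant of $R$, whose conditional expected gain over blocks of some fixed length is at least a positive constant. Indeed, its increments are bounded, so $e^{-\theta\Phi}$, observed at the ends of blocks, is a supermartingale for small $\theta$. The maximal inequality then bounds the probability of a fall, and optional stopping bounds the expected time.

*Under Condition 1*, take $k=\lceil8B^3\rceil$ and one chord joining the ends of the segment. Use the three-case rule of Example 3. Put $a=1/(2B)$, $b=2Bk^\gamma$, and
$$\Phi=R+a\cdot\#\{\text{positive links}\}+b\cdot[\text{the chord is positive}],$$
where brackets denote an indicator. In the three cases, Condition 1 gives respectively
$$a\,P(\text{link})\le\tfrac12P(\text{reservoir}),\qquad P(\text{reservoir})\le\tfrac b2P(\text{chord}),$$
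$$b\,P(\text{chord})\le\tfrac{2B^2}{k}P(\text{some link})\le\tfrac a2P(\text{some link}).$$
In each case the expected loss is at most half the expected gain, and the probability of a gain is bounded below. Blocks of length one suffice.

*Under the hypotheses of Theorem 2(1)*, write $\lambda=k/k'$ with integers $k>k'\ge2$. Use the chords $G$ and $G'$ joining $\mathbf 1$ to $\mathbf 1+ke_j$ and to $\mathbf 1+k'e_j$. Put
$$\Phi=R+\#\{\text{positive links}\}+k\,[G\text{ is positive}]+k'\,[G'\text{ is positive}].$$
When the chords have opposite signs, opposing them changes $\Phi$ on average by $\pm(g(\lambda)k'-k)/(1+g(\lambda))\neq0$. Call *desired* the pair of signs for which this is positive.

If both chords have their desired signs, oppose them. Otherwise take the first chord that does not. If a link beneath it has the same sign as the chord, oppose that link to a reservoir judgment. If none has, present the cycle formed by the chord and its links.

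By Condition 2, these last two kinds of objection leave $\Phi$ unchanged on average. From any state, with probability bounded below, the chords are opposed within $k+k'+3$ steps. Blocks of this length suffice. ∎

### A.3 Complete control

The following procedure, called an *overturn*, reverses a held non-unit judgment $t=(x,y)$.

Choose a simple path of unit steps $y=x^0,\dots,x^q=x$ in $X$, with $2\le q\le3m$. Then repeat the following until $t$ is reversed.

- If some $(x^{j-1},x^j)$ is not held, oppose its reverse to a held judgment of type $x^{j-1}-x^j$ off the path.
- If all are held, present the cycle that they form with $t$.

A path of length at most $2m$ exists through the coordinatewise minimum of $x$ and $y$. It can be made to avoid all links: replace each link on axis $j$ by a three-step detour in a direction $-e_{j'}$, with $j'\ne j$, and erase loops.

An overturn changes only $t$ and unit judgments. Under Condition 1, each opposition corrects a step with probability at least $1/(1+B)$. Each cycle reverses $t$ with probability at least $1/(1+Bq|v(t)|^\gamma)$, and otherwise spoils one step. So, as long as unit judgments are available, an overturn takes $O(m^{1+\gamma})$ objections on average.

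*Proof of Theorem 1 and Theorem 2(1).* The analyst proceeds in four steps.

*Seed.* Apply Lemma 3(a) with a large constant $K$. On success, every reservoir contains at least $\kappa K-k$ judgments of each sign.

*Balance.* Pump each reservoir in favor of its scarcer sign until that sign has $\lfloor M/2\rfloor$ judgments. Abort if that sign dies out. The first two steps fail with probability at most $Ce^{-\kappa K}+Ce^{-\theta(\kappa K-k)}+o(1)$. Choose $K$ so that this is below $\varepsilon/2$ for large $m$.

*Overturn.* One at a time, overturn the judgments outside $\sigma_u$ that are neither unit judgments nor chords. Use paths that avoid the links, and take partners from the reservoirs.

After each objection of an overturn, at most one reservoir is out of balance, by one. Restore it by pumping, using only judgments off the current path, and abort upon a fall of $\lfloor n/3\rfloor$. Both signs remain available off the path, because $M/2-2-n/3>3m$. A restoration affects neither the path nor the judgments already overturned. It has bounded expected length, and fails with probability at most $Ce^{-\theta n/3}$.

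The expected number of restorations is $O(Nm^{1+\gamma})$. This step therefore fails with probability $o(1)$.

*Close.* Only sites and reservoirs can now disagree with $\sigma_u$. Treat the axes in turn, orienting each according to $u$. Pump until $R=M$, aborting if $R=0$. Then oppose each negative question of the site, in turn, to a positive reservoir judgment.

With probability at least a constant $\beta'>0$, all these oppositions reverse the site's judgment, and the axis is finished. At the first one that does not, we have $R=M-1$, and we return to pumping. The expected number of attempts is at most $1/\beta'$, and each aborts with probability at most $Ce^{-\theta n/3}$.

If nothing aborts, the opinion is now $\sigma_u$. The expected number of objections until success or abort is $O(m^{2d+1+\gamma})$. By Markov's inequality, it exceeds $m^{2d+2+\gamma}$ with probability $o(1)$. In the case of Theorem 1, the strategy uses no feature of the disposition other than $B$ and $\gamma$. ∎

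*Proof of Corollary 1.* Both $\sigma_u$ and $\sigma_{-u}$ can be reached, so every $s_t$ is trumped in some perspective, and $T_i=\emptyset$. Consider the model in which, for each $t\in\sigma_u$, the argument $s_t$ supports $t$ and trumps $s_{\bar t}$. In a perspective with opinion $\sigma_u$, nothing trumps these $s_t$, and the individual confirms all the stated trumps. These answers establish operational validity. ∎

### A.4 The barycenter constraint

Write $S(\sigma)=Nm\,c(\sigma)$. Reversing $t$ changes $S$ by $-2v(t)$. In a cycle or a common-consequence objection, the types sum to zero, so under Condition 2 the mean change is zero. It is also zero in a common-ratio objection when $g(\lambda)=\lambda$. Thus **$c$ is a martingale** under the hypotheses of Theorem 2(2).

Let $h(u)=\mathbb E|u\cdot V|$. Since $V$ has a density that is positive near the origin, $z$ is continuous, and
$$h(u)-u\cdot z(u')\ge0,\quad\text{with equality exactly when }u'=u. \tag{2}$$
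Hence the convex hull $Z$ of the points $z(u)$ has support function $h$, and $z(u)$ is its unique maximizer in direction $u$. In particular, the boundary of $Z$ consists of these points.

For $t$ uniform in $T$, the vector $v(t)/m$ converges in law to $V$. Uniformly in $u$ and $\sigma$, therefore,
$$u\cdot c(\sigma)=h(u)-2\operatorname{err}_u(\sigma)+o(1), \tag{3}$$
where the last term does not depend on $\sigma$. Limits of tendencies thus lie in $Z$. Moreover, uniformly over equilibria,
$$c(\tau)-z(u(\tau))\to0. \tag{4}$$
To see this, pass to a subsequence along which $u(\tau)$ converges, and use the fact that hyperplanes have probability zero under $V$.

**Lemma 5 (Splitting).** *Assume Condition 2. Let $a\ne b$ be interior points of $Z$, and let $c(\sigma_m)\to c_0=pa+(1-p)b$, with $0<p<1$. Using only cycles and common-consequence objections, the analyst can reach, in almost surely finite time, opinions whose tendencies converge in law to $a$ with probability $p$ and $b$ with probability $1-p$.*

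*Proof.* The plan is to run a fair random walk along $[a,b]$, by opposing judgments of one long type. We must keep this type and the unit types in supply, while adding only negligible noise.

*Preparation.* Choose $\delta>0$ such that the $6\delta$-neighborhood of $[a,b]$ lies in $Z$. If $c(\sigma)$ is within $2\delta$ of the segment, (3) gives $\operatorname{err}_u(\sigma)\ge3\delta/2$ for every $u$. Since stakes are at most $\sqrt2\,m$, it follows that
$$\#\{t\in\sigma:u\cdot v(t)\le-\delta m\}\ge\delta N/3\quad\text{for every unit }u. \tag{5}$$
Apply Lemma 3(b), and stop if it fails. It changes $c$ by $o(1)$. After renaming $\kappa$, every unit stock is at least $\kappa n$.

From now on, let $\rho$ be the cumulative change in the contribution of unit judgments to $S$. While $|\rho|\le\kappa n$, all unit stocks are at least $\kappa n/2>3m$, so overturns can proceed.

*Cost of an overturn.* Suppose that unit judgments are in unlimited supply, and let $D$ be the length of an overturn of $t$. The number of cycles presented is geometric with mean $q+1\le3m+1$. Each of the at most $q$ initially wrong steps, and each step spoiled by a cycle, takes an independent geometric time of mean 2 to correct. Hence
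$$\mathbb E\,e^{D/(Cm)}\le2. \tag{6}$$
Write $\Delta$ for changes over the overturn. Then $\Delta S=-2v(t)+\Delta\rho$ and $|\Delta\rho|\le2D$. Optional stopping and (6) give
$$\mathbb E\,\Delta S=0,\qquad \mathbb E\,\Delta\rho=2v(t),\qquad \mathbb E|\Delta S|^2+\mathbb E|\Delta\rho|^2\le Cm^2. \tag{7}$$
For $\rho\neq0$ we have
$$|\rho+\Delta\rho|\le|\rho|+\frac{\rho\cdot\Delta\rho}{|\rho|}+\frac{|\Delta\rho|^2}{2|\rho|}.$$
So there is a constant $H$ such that
$$|\rho|\ge Hm\ \text{ and }\ \rho\cdot v(t)\le-\delta m|\rho|\quad\Longrightarrow\quad\mathbb E\,\Delta|\rho|\le-\delta m. \tag{8}$$

*The strategy.* Choose $w\in\mathbb Z^d$ with $w/m\to(a-b)/(4d|a-b|)$. The number $n_w=\operatorname{st}(w)+\operatorname{st}(-w)$ lies between $n/C$ and $n$. Repeatedly make the first applicable move in this list.

1. *Repair.* If $|\rho|\ge Hm$, overturn a judgment as in (8) whose type is not $\pm w$.
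2. *Refill.* If one of $\pm w$ has stock zero, overturn a judgment of the other type.
3. *Free move.* Oppose judgments of types $w$ and $-w$.

A free move changes $S$ by $\pm2w$, with a fair sign. Let $Y$ be the sum of these signs. Stop when $2|w|Y/(Nm)$ leaves the interval $(-|c_0-b|,\,|a-c_0|)$.

Abort at the end of a move in any of three cases:

- the overturns have changed $S$, in total, by a vector longer than $\delta Nm$;
- $|\rho|>\kappa n/2$;
- the move took more than $\kappa n/4$ objections.

Before an abort, $c$ is within $2\delta$ of $[a,b]$ between moves. So (5) supplies the judgment needed for a repair, since $\delta N/3>n_w$. Unit judgments can run out only during a move that is already too long. For the calculations below, we complete such a move with fictitious unit judgments. This changes nothing outside the abort event, and (6)–(8) then hold for every overturn.

*Counting moves.* Let $F$, $Q$ and $Q'$ count free moves, refills and repairs. We first truncate after a fixed number of moves; the bounds pass to the limit by monotone convergence. Since $Y$ is a simple random walk on an interval of length $O(N)$, we have $\mathbb EF=O(N^2)$.

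Let $I=\operatorname{st}(w)-\operatorname{st}(-w)$. A free move increases $I^2$ by 4 on average. A refill decreases it by $4(n_w-1)$, and a repair leaves it unchanged. Thus
$$4(n_w-1)\,\mathbb EQ\le4\,\mathbb EF+n_w^2,$$
so $\mathbb EQ=O(N^2/n)$.

The quantity $|\rho|$ starts at zero and is unchanged by free moves. A refill increases it by at most $Cm$ on average. By (8), $\delta m\,\mathbb EQ'\le Cm\,\mathbb EQ$. The expected number of overturns is therefore $O(N^2/n)$, and the procedure ends almost surely.

*Aborts are unlikely.* By (7), the total change in $S$ due to overturns is a martingale with second moment $O(m^2N^2/n)$. By Doob's inequality, its maximum norm is $o(Nm)$ in probability. This disposes of the first cause of abort.

By (6) and (8), for a small constant $\xi>0$, the quantity $e^{\xi|\rho|/m}$ is a supermartingale along consecutive repairs. Every run of repairs follows a refill. A refill starts with $|\rho|<Hm$, so by (6) this exponential has bounded conditional mean when the refill ends. Hence a refill and its subsequent repairs trigger the second cause with probability at most $Ce^{-\xi\kappa n/(2m)}$.

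By (6), an overturn triggers the third cause with probability at most $2e^{-\kappa n/(4Cm)}$. Since $n/m\ge m/2$ and the expected number of overturns is polynomial in $m$, these two causes have total probability $o(1)$.

The final tendency is thus $c_0+2wY/(Nm)$, up to an error that vanishes in probability. By gambler's ruin, $Y$ exits upwards with limiting probability $|c_0-b|/|a-b|=p$. ∎

*Proof of Theorem 2(2).* The dialogue ends almost surely, and $c$ is a bounded martingale. So $\mathbb E\,c(\tau_m)=c(\sigma_m)$. By (4), every subsequential limit law of $u(\tau_m)$ satisfies (1).

Conversely, let $\nu$ satisfy (1). If $c_0$ is a boundary point $z(u)$, then by (2) the point mass at $u$ is the only solution of (1). By compactness and the previous paragraph, every sequence of strategies yields it.

Now let $c_0$ be interior, and fix $\eta\in(0,1)$. Partition the sphere into finitely many Borel sets $U_j$ such that $U_j$ and $z(U_j)$ have diameter at most $\eta$. Discard those of $\nu$-measure zero, choose $u^j\in U_j$, and set
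$$a^j=\eta\,c_0+\frac{1-\eta}{\nu(U_j)}\int_{U_j}z\,d\nu .$$
These points are interior to $Z$. They satisfy $\sum_j\nu(U_j)a^j=c_0$ and $|a^j-z(u^j)|=O(\eta)$.

Split off one point at a time, using Lemma 5. That lemma holds for every convergent sequence of initial tendencies, so it also applies when they converge in probability. We obtain tendencies that converge in law to the distribution with weights $\nu(U_j)$ on the points $a^j$. Finish the dialogue with arbitrary cycles and common-consequence objections, as Proposition 1 permits.

Starting from a tendency $a^j+o(1)$, the martingale property and (4) give
$$\mathbb E\big[h(u^j)-u^j\cdot z(u(\tau_m))\big]=O(\eta)+o(1).$$
By (2) and compactness, the bracket is nonnegative, and is bounded away from zero when $|u(\tau_m)-u^j|$ is. By Markov's inequality, every limit law of $u(\tau_m)$ is therefore arbitrarily close to $\nu$ when $\eta$ is small. Letting $\eta$ tend to zero slowly with $m$ gives the required strategies. ∎

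*Proof of Proposition 2.* (1) For a given objection, choose $p^*$ such that $P(t)\ge p^*$ when $u^\circ\cdot v(t)<0$, and $P(t)\le p^*$ when $u^\circ\cdot v(t)>0$. Since the types sum to zero,
$$\sum_tP(t)\,u^\circ\cdot v(t)=\sum_t(P(t)-p^*)\,u^\circ\cdot v(t)\le0.$$
Reversing $t$ changes $\operatorname{err}_{u^\circ}$ by $u^\circ\cdot v(t)/(Nm)$, which proves the claim.

(2) Let $b_x$ be the number of lotteries judged worse than $x$, minus the number judged better. The number of cyclic triples is
$$\frac{n^3-n}{24}-\frac18\sum_xb_x^2$$
(Kendall and Babington Smith, 1940). Reversing $(x,y)$ increases $\sum_x b_x^2$ by $8-4(b_x-b_y)$. Around a cycle, these increases average to 8. The number of cyclic triples thus falls by exactly one per objection on average, and optional stopping gives the expected length, which is at most $n^3/24$.

Each increment of the martingale $c$ has squared norm at most $8/N^2$. Hence $\mathbb E|c(\tau)-c(\sigma)|^2\le n^3/(3N^2)\le3/n$. ∎
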